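# Dimension-Free Estimates of the Riemannian Distance for Low-Rank Structured Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank part of a spiked covariance matrix is a $p\times p$ Hermitian positive semi-definite matrix of rank $k$. In the geometry that Bouchard *et al.* proposed for such matrices, the Riemannian distance $\delta$ is unknown, and errors are measured with a divergence $d\ge\delta^2$. This paper determines how much is lost by this substitution. When the condition numbers are at most $\kappa$, we prove that $d\le(1+2\alpha(\kappa-1)^2/\kappa)\,\delta^2$, where $\alpha$ is a parameter of the metric. This constant is optimal for all $p>k\ge2$. We then give a closed-form expression that is asymptotically exact for nearby points and equals $\delta^2$ everywhere up to a factor independent of the dimension, the rank and the conditioning. Besides eigenvalue and eigenvector terms, it contains a spectral flux term, which cannot be removed. Finally, we compute the gap between the two intrinsic Cramér-Rao bounds proposed for this model.

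## I. Introduction

Spiked covariance matrices $I_p+H$, with $H\succeq0$ of rank $k<p$, describe a low-dimensional signal observed in noise. An intrinsic analysis of their estimation requires a distance between two values of $H$.

Several geometries are available. The Bures-Wasserstein one has a closed-form distance, but it is not complete [5]. Those of [1]–[4] are complete, but no formula is known for their distances. An exact formula may be too much to expect: apart from exceptional cases, the distance on real Stiefel manifolds has no elementary expression [6].

Bouchard *et al.* [1] therefore follow Bonnabel and Sepulchre [2] and replace $\delta^2$ with the squared length $d$ of an explicit curve. Related similarity measures are studied in [7]. In the experiments of [1], the error measured with $d$ never reaches the Cramér-Rao bound associated with $\delta$.

This paper asks how far $d$ can be from $\delta^2$, and whether some other closed form stays within a constant factor of $\delta^2$ on the whole manifold. The answer has three parts.

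### A. Accuracy of the divergence

The only global comparison in [1] is $d\ge\delta^2$. The closest reverse estimate that we know is [2, Proposition 2], which concerns the metric of [2]. It bounds the excess additively, by the squared diameter of a conjugation orbit. This quantity can grow linearly with $k$, and it does not vanish when the two points merge.

We prove (proposition 5) that

$$\delta^2\le d\le\Big(1+2\alpha\frac{(\kappa-1)^2}{\kappa}\Big)\delta^2$$

for all pairs whose nonzero spectra have condition number at most $\kappa$, and that the constant cannot be lowered. The proof pairs the isoholonomic inequality [8], [9], read as a nuclear norm bound, with an operator norm bound on the gradient of the squared affine invariant distance. It also gives a dimension-free multiplicative bound for the metric of [2].

### B. A closed-form equivalent of the distance

The divergence can thus be off by a factor of order $\kappa$. We construct a function $D$, computed from one singular value decomposition and two eigendecompositions of size $k$, such that (proposition 11)

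$$C^{-1}D\le\delta^2\le C\,D,\qquad D/\delta^2\to1\ \text{ as the points merge}.$$

The constant $C$ is absolute for $\alpha\ge1/24$, which includes the values used in [1], and depends only on $\alpha$ otherwise. The result also covers the geometry of [3].

The flux term in $D$ is analogous to the flow of a banded unitary matrix [10, Appendix C]. The reduction to banded matrices in our proof is a standard device for almost commuting matrices [11].

### C. Performance analysis

In [1], one Cramér-Rao bound is derived for $\delta^2$ and a second is conjectured for $d$. We compute their difference, and show that efficient estimators asymptotically match the first one when the error is measured with $D$ (proposition 12).

## II. Background

### A. Parameter space and divergence

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The matrix $H=U\Sigma U^H$ is identified with a point $\theta$ of

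$$\mathcal M_{p,k}=(\mathrm{St}_{p,k}\times\mathcal H_k^{++})/\mathcal U_k,\qquad (U,\Sigma)\sim(UO,O^H\Sigma O).$$

Here $\mathrm{St}_{p,k}$ is the complex Stiefel manifold, $\mathcal H_k^{++}$ is the positive definite cone and $\mathcal U_k$ is the unitary group. The metric of [1] is the quotient of

$$\|\xi_U\|^2-\tfrac12\|U^H\xi_U\|^2+\alpha\|\Sigma^{-1/2}\xi_\Sigma\Sigma^{-1/2}\|^2+\beta\big(\operatorname{tr}\Sigma^{-1}\xi_\Sigma\big)^2,\tag{1}$$

where $\alpha>0$ and $\beta>-\alpha/k$.

Throughout, $\delta$ is the distance between two points $\theta$ and $\hat\theta$. Their representatives $(U,\Sigma)$ and $(\hat U,\hat\Sigma)$ are *aligned*, meaning that $U^H\hat U\succeq0$. This is achieved with a singular value decomposition. If $U^H\hat U$ is singular, the alignment is not unique, and our results hold for every choice.

Let $\Theta$ be the diagonal matrix of principal angles between the two ranges, and let $L$ and $\hat L$ be the traceless parts of $\log\Sigma$ and $\log\hat\Sigma$. For $O\in\mathcal U_k$, set

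$$\tau=\Big(\frac\alpha k+\beta\Big)\log^2\frac{\det\hat\Sigma}{\det\Sigma},\qquad \psi(O)=\big\|\log\big(e^{-L/2}O^He^{\hat L}Oe^{-L/2}\big)\big\|^2.$$

The squared distance from $\Sigma$ to $O^H\hat\Sigma O$ in $\mathcal H_k^{++}$ is $\tau+\alpha\psi(O)$. The divergence of [1, Proposition 6] is

$$d=\|\Theta\|^2+\tau+\alpha\psi(I).$$

We call a curve $V(t)$ in $\mathrm{St}_{p,k}$ *parallel* if $V^H\dot V=0$. For $W\in\mathcal U_k$, let $\ell(W)$ be the infimum of the lengths of parallel curves from $U$ to $\hat UW$. A parallel curve has the same length as its projection on the Grassmann manifold, and a minimal Grassmann geodesic lifts to a parallel curve from $U$ to $\hat U$ [1], [2]. Hence

$$\ell(W)\ge\ell(I)=\|\Theta\|.\tag{2}$$

### B. Classical inequalities

We use the following facts, in which $M$ and $N$ are Hermitian; see [12] for the first three.

- **(F1)** $\|\log(e^{-M/2}e^Ne^{-M/2})\|\ge\|M-N\|$.
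- **(F2)** The sorted spectra of $M$ and $N$ are at Euclidean distance at most $\|M-N\|$.
- **(F3)** If $0\prec M\preceq N$, then $\log M\preceq\log N$.
- **(F4)** If $f$ is $c$-Lipschitz, then $\|f(M)Z-Zf(N)\|\le c\|MZ-ZN\|$ for every $Z$. This holds entrywise in eigenbases of $M$ and $N$.
- **(F5)** For finitely supported measures $\mu,\mu'$ of equal mass on $\mathbb R$, the $L^1$ distance between their distribution functions is the supremum of $\int f\,\mathrm d(\mu-\mu')$ over 1-Lipschitz $f$. For sums of unit masses, it is also the total displacement of the monotone matching.

## III. Riemannian distance on the quotient

This section describes $\delta$ globally, in proposition 1, and infinitesimally, in proposition 2.

**Proposition 1.** *With $W$ ranging over $\mathcal U_k$ and $A$ over skew-Hermitian matrices,*

$$\delta^2=\tau+\inf_{W,A}\Big\{\ell(W)^2+\tfrac12\|A\|^2+\alpha\psi(We^A)\Big\}.\tag{3}$$

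*Proof.* The squared distance is the infimum, over $O$, of the energies of curves $(U(t),\Sigma(t))$, $t\in[0,1]$, from $(U,\Sigma)$ to $(\hat UO,O^H\hat\Sigma O)$. Solve $\dot R=R\,U(t)^H\dot U(t)$ with $R(0)=I$. Then $R(t)$ is unitary, $V(t)=U(t)R(t)^H$ is parallel, and the Stiefel part of (1) equals $\|\dot V\|^2+\frac12\|\dot R\|^2$. Conversely, every such pair $(V,R)$ defines a curve $VR$. Write $V(1)=\hat UW$ and $R(1)=e^A$, so that $O=We^A$, and minimize the three energies separately. ∎

Set $S=\sqrt\alpha\,L$ and $T=\sqrt\alpha\,\hat L$. Let $(s_i,u_i)$ and $(t_j,v_j)$ be their orthonormal eigenpairs, with eigenvalues in increasing order. Define

$$r(x)=4\alpha\sinh^2\frac{x}{2\sqrt\alpha},\qquad m(x)=\frac{r(x)}{1+2r(x)},\qquad\gamma=\max\Big(1,\frac1{24\alpha}\Big).$$

The ratios $r(x)/x^2$ and $m(x)/x^2$ are extended by $1$ at $x=0$.

We have $r(x)\ge x^2$. Moreover, $\sinh^{-2}z\ge z^{-2}-1/3$ gives $1/r\ge1/(\gamma r)\ge1/(\gamma x^2)-2$. Since $1/m=2+1/r$, it follows that

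$$\tfrac13\min(1,x^2)\le m(x)\le\min(\tfrac12,\gamma x^2),\qquad 0\le1-2m(x)\le\frac1{1+2x^2}.\tag{4}$$

**Proposition 2.** *Let a tangent vector at $\theta$ change $U$ by $K$ with $U^HK=0$, change $\log\det\Sigma$ by $v$, and change $S$ by $E$. Its squared norm in $\mathcal M_{p,k}$ is*

$$\|K\|^2+\Big(\frac\alpha k+\beta\Big)v^2+\sum_{i,j}\frac{m(s_i-s_j)}{(s_i-s_j)^2}\,|u_i^HEu_j|^2.\tag{5}$$

*Consequently, as $\hat\theta\to\theta$,*

$$\delta^2\sim\|\Theta\|^2+\tau+\sum_{i,j}\frac{m(s_i-s_j)}{(s_i-s_j)^2}\,|u_i^H(T-S)u_j|^2.\tag{6}$$

*The divergence $d$ has the same expansion with $r$ in place of $m$.*

*Proof.* The quotient norm is the minimum of (1) over the addition of vertical vectors $(U\Omega,\Sigma\Omega-\Omega\Sigma)$, with $\Omega$ skew-Hermitian. Work in the basis $(u_i)$ and put $x=s_i-s_j$. By the formula for the derivative of the exponential, the entry $(i,j)$ contributes

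$$\tfrac12|\Omega_{ij}|^2+\frac{r(x)}{x^2}\,|E_{ij}+x\Omega_{ij}|^2.$$

Its minimum is $m(x)|E_{ij}|^2/x^2$, and the entrywise minimizer is skew-Hermitian. This proves (5).

The quantities $(I-UU^H)\hat U$, $\log\det\hat\Sigma$ and $T$ form a smooth chart around $\theta$, and $\|(I-UU^H)\hat U\|=\|\sin\Theta\|$. At $\theta$, the differential of $U^H\hat U$ is both Hermitian and skew-Hermitian, so it vanishes. Hence (5) gives (6). The expansion of $d$ corresponds to $\Omega=0$. ∎

## IV. Sharp comparison with the divergence

In this section, $\Sigma$ and $\hat\Sigma$ have condition number at most $\kappa$. We set

$$\omega=\log\kappa,\qquad\chi=\frac{(\kappa-1)^2}{\kappa}=4\sinh^2\frac\omega2\ \ge\ \omega^2.$$

The divergence is the value of (3) at $W=I$, $A=0$. Section IV-A bounds what can be gained by moving $W$ and $A$, and section IV-B gives the resulting inequalities.

### A. Effect of rotations

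Proposition 3 controls $W$ in nuclear norm by the *square* of $\ell(W)$. It follows from the isoholonomic inequality [8], [9], of which we include a short proof.

**Proposition 3.** *Every $W\in\mathcal U_k$ can be written $e^B$, with $B$ skew-Hermitian and $\|B\|_*\le\frac4\pi\ell(W)^2$.*

*Proof.* Take a parallel curve of length $\ell$ from $U$ to $\hat UW$. By (2), it can be continued to $UW$ by a parallel curve of length $\|\Theta\|\le\ell$. Parametrize the result $V$ at constant speed on $[0,1]$, so that $\int\|\dot V\|^2\le4\ell^2$.

Let $Ww=e^{\mathrm i\phi}w$, with $\|w\|=1$ and $\phi\in[0,2\pi)$. The curve $z=Vw$ satisfies $\|z\|=1$, $z^H\dot z=0$ and $z(1)=e^{\mathrm i\phi}z(0)$. Its Fourier expansion $z(t)=\sum_{x\in\phi+2\pi\mathbb Z}z_xe^{\mathrm ixt}$ therefore satisfies

$$\sum_x\|z_x\|^2=1,\qquad\sum_xx\|z_x\|^2=0.$$

Since $(x-\phi)(x-\phi+2\pi)\ge0$ on $\phi+2\pi\mathbb Z$, we obtain

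$$\int_0^1\|\dot z\|^2=\sum_xx^2\|z_x\|^2\ge\phi(2\pi-\phi)\ge\pi\min(\phi,2\pi-\phi).$$

Sum over an orthonormal eigenbasis of $W$, and take for $B$ a logarithm with eigenvalues in $\mathrm i[-\pi,\pi]$. ∎

Proposition 4 gives the matching regularity of $\psi$.

**Proposition 4.** *For $O\in\mathcal U_k$ and $A$ skew-Hermitian,*

$$\big|\sqrt{\psi(Oe^A)}-\sqrt{\psi(O)}\big|\le\sqrt\chi\,\|A\|,\qquad|\psi(Oe^A)-\psi(O)|\le\omega\sqrt\chi\,\|A\|_*.$$

*Proof.* Let $M(t)=e^{-tA}O^He^{\hat L}Oe^{tA}$, with eigenvalues $\mu_i$. In an eigenbasis of $M(t)$,

$$\|M^{-1/2}\dot MM^{-1/2}\|^2=\sum_{i,j}\frac{(\mu_i-\mu_j)^2}{\mu_i\mu_j}|A_{ij}|^2\le\chi\|A\|^2.$$

The first claim follows from the triangle inequality for the affine invariant distance.

For the second, put $X=\log(e^{-L/2}M(t)e^{-L/2})$ and $\mathrm{ad}_L=[L,\cdot\,]$. Differentiating $\operatorname{tr}X^2$ gives

$$\frac{\mathrm d}{\mathrm dt}\psi(Oe^{tA})=2\operatorname{tr}\big(X(e^{L/2}Ae^{-L/2}-e^{-L/2}Ae^{L/2})\big)=4\operatorname{tr}(XN),$$

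where $N=\sinh(\mathrm{ad}_L/2)A$. The spectrum of $L$ lies in an interval of length $\omega$, so $\mathrm{ad}_L$ has norm at most $\omega$ for the nuclear norm. The power series of $\sinh$ then yields $\|N\|_*\le\sinh(\omega/2)\|A\|_*$.

As $N$ is a commutator with $L$, we have $\operatorname{tr}N=\operatorname{tr}(LN)=0$. We may thus replace $X$ with $X+L-cI$ for any real $c$. Applying (F3) to $\mu_{\min}e^{-L}\preceq e^X\preceq\mu_{\max}e^{-L}$ gives

$$(\log\mu_{\min})I\preceq X+L\preceq(\log\mu_{\max})I.$$

Hence $\|X+L-cI\|_2\le\omega/2$ for a suitable $c$. The derivative is therefore at most $2\omega\sinh(\omega/2)\|A\|_*=\omega\sqrt\chi\|A\|_*$ in absolute value. ∎

### B. Inequalities

We can now prove the first main result.

**Proposition 5.** *If $\Sigma$ and $\hat\Sigma$ have condition number at most $\kappa$, then*

$$\delta^2\le d\le\Big(1+2\alpha\frac{(\kappa-1)^2}{\kappa}\Big)\delta^2.\tag{7}$$

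*The constant is the smallest possible for all $p>k\ge2$, all $\kappa\ge1$ and all admissible $\alpha,\beta$.*

*Proof.* The left inequality follows from (2) and (3). For the right one, fix $W$ and $A$. Propositions 3 and 4 give

$$\psi(I)\le\psi(W)+\tfrac4\pi\,\omega\sqrt\chi\,\ell(W)^2\le\psi(W)+2\chi\,\ell(W)^2.\tag{8}$$

Proposition 4 and the Cauchy-Schwarz inequality give

$$\alpha\psi(W)\le\Big(\sqrt{\alpha\psi(We^A)}+\sqrt{\alpha\chi}\,\|A\|\Big)^2\le(1+2\alpha\chi)\Big(\alpha\psi(We^A)+\tfrac12\|A\|^2\Big).$$

Since $\|\Theta\|\le\ell(W)$, we obtain

$$d\le\tau+(1+2\alpha\chi)\Big(\ell(W)^2+\tfrac12\|A\|^2+\alpha\psi(We^A)\Big).$$

Taking the infimum and using $\tau\ge0$ proves (7).

Optimality is clear for $\kappa=1$. Otherwise, let $\Sigma$ have condition number $\kappa$, and take $\hat U=U$ and $\hat\Sigma=e^{-tA}\Sigma e^{tA}$ with $A=u_1u_k^H-u_ku_1^H$. As $t\to0$, only the entries $(1,k)$ and $(k,1)$ contribute to (6) at leading order. Hence $d/\delta^2\to1+2r(s_k-s_1)=1+2\alpha\chi$. ∎

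The metric of [2] measures a curve through its lift with $U(t)$ parallel. Its distance $\delta_{\rm BS}$ is thus given by (3) with $A=0$, and the first inequality of (8) yields the following.

**Corollary 1.** *Under the same assumption, $\delta_{\rm BS}^2\le d\le\big(1+\frac4\pi\alpha\,\omega\sqrt\chi\big)\delta_{\rm BS}^2$.*

## V. A closed-form equivalent of the Riemannian distance

We now drop all assumptions on the conditioning. The proposed error measure is given in definition 1. Section V-A bounds it by the distance, section V-B constructs a short curve to obtain the converse, and section V-C states the result. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma$.

**Definition 1.** Let $c_{ij}=m(s_i-t_j)\,|u_i^Hv_j|^2$. We define

$$D=\|\Theta\|^2+\tau+D_{\rm rot}+D_{\rm flux}+D_{\rm eig},$$

where

$$D_{\rm rot}=\sum_{i,j}c_{ij},\qquad D_{\rm eig}=\sum_i\big(|s_i-t_i|-1\big)_+^2,$$

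$$D_{\rm flux}=\int_{\mathbb R}\Big|\sum_{i,j}c_{ij}\big(\mathbf 1_{s_i\le x}-\mathbf 1_{t_j\le x}\big)\Big|\,\mathrm dx.$$

If $c_{ij}$ is seen as a mass sent from $s_i$ to $t_j$, the last integrand is the net mass crossing the level $x$. It is a step function, so the integral is a finite sum. None of the terms depends on the choice of eigenvectors.

We also use the notations

$$\rho^2=\sum_{i,j}|u_i^Hv_j|^2\min\big(1,(s_i-t_j)^2\big),$$

$$\mathcal E(Y)=\|Y-I\|^2+\|SY-YT\|^2,\qquad J=\min_{O\in\mathcal U_k}\mathcal E(O).$$

By (4), $\rho^2\asymp D_{\rm rot}$.

### A. Lower bound on the distance

Proposition 6 reduces the problem to the estimation of $J$.

**Proposition 6.** *We have $\delta^2\asymp\|\Theta\|^2+\tau+J$.*

*Proof.* Let $O=We^A$ in (3). By (2),

$$\|W-I\|\le\|\hat UW-U\|+\|U-\hat U\|\le2\ell(W),$$

so $\|O^H-I\|\le2\ell(W)+\|A\|$. By (F1), $\|SO^H-O^HT\|^2\le\alpha\psi(O)$. Together with (2), this gives $\|\Theta\|^2+\tau+J\lesssim\delta^2$.

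Conversely, given any $O\in\mathcal U_k$, we join $\theta$ to $\hat\theta$ in four steps.

1. Move $U$ to $\hat U$, with length $\|\Theta\|$.
2. Rescale $\Sigma$ to the determinant of $\hat\Sigma$, with length $\sqrt\tau$.
3. Move $S$ linearly to $OTO^H$. By (4) and (5), the length is at most $\sqrt\gamma\|SO-OT\|$. The point reached is represented by $(\hat UO,\hat\Sigma)$.
4. Write $O=e^A$ with $\|A\|\le\frac\pi2\|O-I\|$, and follow $\hat Ue^{(1-t)A}$, with length $\|A\|/\sqrt2$.

Adding these lengths proves the claim. ∎

The flux enters through the following approximate identity, which is used in both directions.

**Proposition 7.** *For every $k\times k$ matrix $Y$ and every 1-Lipschitz $f$,*

$$\Big|\operatorname{tr}\big((I-YY^H)f(S)\big)-\operatorname{tr}\big((I-Y^HY)f(T)\big)-2\sum_{i,j}c_{ij}\big(f(s_i)-f(t_j)\big)\Big|\le4\gamma\,\mathcal E(Y).\tag{9}$$

*Moreover, $D_{\rm rot}+D_{\rm flux}+D_{\rm eig}\le5\gamma J$.*

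*Proof.* Omitting the indices $i,j$, write $q=u_i^Hv_j$, $y=u_i^HYv_j$, $x=s_i-t_j$ and $g=f(s_i)-f(t_j)$. Then $|g|\le|x|$ and $\mathcal E(Y)=\sum(|q-y|^2+x^2|y|^2)$.

The difference of the two traces is $\sum(|q|^2-|y|^2)g$. The expression inside the absolute value in (9) is therefore

$$-2\sum|y|^2m(x)g+\sum(|q|^2-|y|^2)(1-2m(x))g.$$

By (4), $|x|m(x)\le\gamma x^2$, so the first term is at most $2\gamma\mathcal E(Y)$ in absolute value. Also, $|x|(1-2m(x))\le\min(|x|,\frac12)$ and $\big||q|^2-|y|^2\big|\le|q-y|^2+2|q-y||y|$. The second term is thus bounded by

$$\tfrac12\sum|q-y|^2+2\sum|q-y|\,|xy|\le\tfrac32\mathcal E(Y).$$

This proves (9).

If $Y$ is unitary, both traces vanish, and (F5) gives $D_{\rm flux}\le2\gamma\mathcal E(Y)$. The inequality $|q|^2\le2|q-y|^2+2|y|^2$ and (4) give $D_{\rm rot}\le2\gamma\mathcal E(Y)$. Finally, (F2) gives $D_{\rm eig}\le\|S-YTY^H\|^2\le\mathcal E(Y)$. ∎

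### B. Construction of a short curve

It remains to find a unitary matrix with small $\mathcal E$. We first find a partial isometry, for which $\rho$ alone is enough.

**Proposition 8.** *There is a partial isometry $Y$ with $\mathcal E(Y)\lesssim\rho^2$.*

*Proof.* For $n\in\mathbb Z$, let $E_n$ be the spectral projector of $T$ on $[n,n+1)$, and $G_n$ that of $S$ on $[n-1,n+2)$. Set $X=\sum_nG_nE_n$.

Each entry $u_i^HXv_j$ either keeps the value $u_i^Hv_j$ or is set to zero. Kept entries have $|s_i-t_j|<2$, and the others have $|s_i-t_j|>1$. Hence

$$\|X-I\|^2=\sum_n\|(I-G_n)E_n\|^2\le\rho^2,\qquad\|SX-XT\|\le2\rho.$$

Splitting the sum according to $n$ modulo $3$ writes $X$ as a sum of three contractions, so $\|X\|_2\le3$.

Consider the restriction of $I-G_n$ to the range of $E_n$. Let $R_n$ project onto its right singular vectors with singular value at most $1/20$, and let $R=\sum_nR_n$. Counting the discarded singular values gives $\|I-R\|^2\le400\rho^2$.

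The matrix $T_0=T-\sum_n(n+\frac12)E_n$ satisfies $\|T_0\|_2\le\frac12$ and $[T,R]=[T_0,R-I]$. Thus $\|[T,R]\|\le20\rho$. For $B=XR$, we deduce

$$\|B-I\|\le21\rho,\qquad\|SB-BT\|=\|(SX-XT)R+X[T,R]\|\le62\rho.$$

The blocks of $B^HB-R$ are $R_n(G_nG_{n'}-I)R_{n'}$. They vanish for $|n-n'|\ge3$. Otherwise their operator norm is at most $1/10$, since $G_nG_{n'}-I=(G_n-I)G_{n'}+(G_{n'}-I)$. There are five block diagonals, so $\|B^HB-R\|_2\le\frac12$. All nonzero singular values of $B$ are therefore at least $1/\sqrt2$.

Let $Y$ be obtained by replacing these singular values with $1$. Write $\tilde B=\begin{pmatrix}0&B\\B^H&0\end{pmatrix}$, and define $\tilde Y$ and $\tilde I$ likewise. The function $f(x)=\max(-1,\min(1,\sqrt2x))$ satisfies $f(\tilde B)=\tilde Y$ and $f(\tilde I)=\tilde I$. Apply (F4) with $(M,N,Z)=(\tilde B,\tilde I,I)$, and then with $(\tilde B,\tilde B,\operatorname{diag}(S,T))$. This gives $\mathcal E(Y)\le2\mathcal E(B)\lesssim\rho^2$. ∎

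To complete $Y$ into a unitary matrix, its kernel must be matched with its cokernel. These may lie far apart in the spectrum. Proposition 9 splits such a long displacement into short ones by using intermediate eigenvalues.

**Proposition 9.** *Let $a,b\in\mathbb R^k$ satisfy $a_l=b_l$ for $l>\nu$. Let $\sigma$ be a permutation, and set $y_l=|a_l-b_{\sigma(l)}|$ and $w=\sum_ly_l$. There is a permutation $\sigma'$ that moves at most $\nu+w$ indices and satisfies*

$$\sum_l(a_l-b_{\sigma'(l)})^2\le8(\nu+w)+2\sum_l(y_l-1)_+^2.$$

*Proof.* Give the step $l\to\sigma(l)$ the length $y_l$, and mark all indices $l\le\nu$. From each of them, follow $\sigma$ until the next index that is at most $\nu$. On the way, mark the current index whenever the length accumulated since the last mark is at least $1$. At most $\nu+w$ indices are marked in total.

Let $\sigma'$ send each marked index to the next marked one on its cycle, and fix all others. Unmarked indices have $a_l=b_l$ and cost nothing. For a marked $l$, the steps up to $\sigma'(l)$ telescope. If $y_j$ is the length of the last of them, then

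$$|a_l-b_{\sigma'(l)}|\le1+y_j\le2+(y_j-1)_+.$$

Distinct marked indices have distinct last steps. Squaring and summing concludes the proof. ∎

**Proposition 10.** *We have $J\lesssim D_{\rm rot}+D_{\rm flux}+D_{\rm eig}$.*

*Proof.* Take $Y$ from proposition 8, and set $Z=SY-YT$. The projectors $P=I-YY^H$ and $P'=I-Y^HY$ have the same rank $\nu\le\|Y-I\|^2\lesssim\rho^2$. The identities

$$[S,YY^H]=ZY^H-YZ^H,\qquad[T,Y^HY]=Y^HZ-Z^HY$$

give $\|[S,P]\|+\|[T,P']\|\lesssim\rho$.

We first construct two nearby orthonormal bases that almost diagonalize $S$ and $T$.

- Let $(e_l)_{l\le\nu}$ and $(e_l)_{l>\nu}$ diagonalize the compressions of $S$ to the ranges of $P$ and $I-P$, with eigenvalues $a_l$.
- Let $(e'_l)_{l\le\nu}$ diagonalize the compression of $T$ to the range of $P'$, with eigenvalues $b_l$.
- For $l>\nu$, set $e'_l=Y^He_l$ and $b_l=a_l$.

Then $\sum_l\|(S-a_l)e_l\|^2=\|[S,P]\|^2$ and $\sum_{l\le\nu}\|(T-b_l)e'_l\|^2\le\|[T,P']\|^2$. For $l>\nu$, we have $(T-b_l)e'_l=Y^H(S-a_l)e_l-Z^He_l$. Hence $S'=\sum a_le_le_l^H$ and $T'=\sum b_le'_le_l'^H$ satisfy

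$$\|S-S'\|^2+\|T-T'\|^2+\sum_l\|e_l-e'_l\|^2\lesssim\rho^2,\tag{10}$$

where the last sum is bounded by $4\nu+\|Y-I\|^2$.

Next, let $\sigma$ be the monotone matching of $a$ with $b$, and define $y_l$ and $w$ as in proposition 9. By (F2) and (10),

$$\sum_l(y_l-1)_+^2\lesssim D_{\rm eig}+\rho^2.\tag{11}$$

By (F5), $w$ is the supremum of $\sum_{l\le\nu}(f(a_l)-f(b_l))$ over 1-Lipschitz $f$. For such $f$,

$$\Big|\operatorname{tr}(Pf(S))-\sum_{l\le\nu}f(a_l)\Big|\le\sum_{l\le\nu}\|(S-a_l)e_l\|\le\sqrt\nu\,\|S-S'\|\lesssim\rho^2.$$

The same bound holds for $P'$, $T$ and $b$. Applying (9) to $Y$ and using (F5) again, we get

$$w\lesssim D_{\rm flux}+\rho^2.\tag{12}$$

Finally, take $\sigma'$ from proposition 9 and let $O=\sum_le_le_{\sigma'(l)}'^H$, which is unitary. We have

$$\|O-I\|^2\le\sum_l\|e_l-e'_l\|^2+4(\nu+w),\qquad\|S'O-OT'\|^2=\sum_l(a_l-b_{\sigma'(l)})^2.$$

Proposition 9 and (10)–(12) now give $\mathcal E(O)\lesssim\rho^2+D_{\rm flux}+D_{\rm eig}$. ∎

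### C. Inequalities

We obtain the second main result.

**Proposition 11.** *There is a constant $C$, depending only on $\max(1,1/(24\alpha))$, such that for all $p>k$, all $\beta>-\alpha/k$ and all $\theta,\hat\theta\in\mathcal M_{p,k}$,*

$$C^{-1}D\le\delta^2\le C\,D.\tag{13}$$

*Moreover, for every fixed $\theta$, $D/\delta^2\to1$ as $\hat\theta\to\theta$.*

*Proof.* Propositions 6, 7 and 10 give (13).

For the limit, let $E=T-S\to0$ and $h(x)=m(x)/x^2$, which is positive, even and continuous. Since $u_i^HEv_j=(t_j-s_i)u_i^Hv_j$, we have

$$c_{ij}=h(s_i-t_j)\,|u_i^HEv_j|^2.$$

For each distinct eigenvalue $s$ of $S$, let $\Pi_s$ be its spectral projector. The projector of $T$ on its eigenvalues near $s$ tends to $\Pi_s$. The sum of the $c_{ij}$ with $s_i=s$ and $t_j$ near $s'$ is therefore

$$h(s-s')\,\|\Pi_sE\Pi_{s'}\|^2+o(\|E\|^2).$$

Thus $D_{\rm rot}$ equals the sum in (6) up to $o(\|E\|^2)$.

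The leading term above is symmetric in $(s,s')$. Hence $\sum c_{ij}(f(s_i)-f(t_j))=o(\|E\|^2)$ uniformly over 1-Lipschitz $f$, and $D_{\rm flux}=o(\|E\|^2)$. Finally, $D_{\rm eig}=0$ near $\theta$, and (6) concludes the proof. ∎

Propositions 5 and 11 and corollary 1 also hold for real symmetric matrices. Lower bounds on the distances carry over because real curves are complex curves, and proposition 2 and the constructions above can be carried out over $\mathbb R$. Only step 4 of proposition 6 requires $\det O=1$. If $\det O=-1$, then $\|O-I\|\ge2$. Replacing $O$ with $(I-2u_1u_1^T)O$ at most doubles this norm and preserves $\|SO-OT\|$.

This covers the geometry of [3]. Indeed, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $H$. For $\beta=0$, formula (5) reads, in an eigenbasis of $H$,

$$\sum_{\lambda_i+\lambda_j>0}\frac{\alpha\,|\dot H_{ij}|^2}{\lambda_i\lambda_j+2\alpha(\lambda_i-\lambda_j)^2}.$$

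For $\alpha=1/4$, entrywise minimization shows that this equals $\min\{\|B\|^2:BH+HB^H=\dot H\}$. This is the quotient of the right-invariant metric on the general linear group, which is the metric used in [3].

## VI. Performance analysis and illustrations

### A. The two Cramér-Rao bounds

By (13), the risks $\mathbb E[D]$ and $\mathbb E[\delta^2]$ of any estimator agree within the factor $C$, at every sample size. A more precise statement holds asymptotically.

For $n$ elliptical samples with covariance $R=I_p+H$, the Fisher metric is [1, Corollary 1]

$$n\alpha^{++}\operatorname{tr}\big((R^{-1}\dot H)^2\big)+n(\alpha^{++}-1)\big(\operatorname{tr}R^{-1}\dot H\big)^2,$$

where $\alpha^{++}$ depends on the density generator. Let $F$ be its matrix in a basis that is orthonormal for (1), and let $\tilde F$ be its restriction to $\{U^H\xi_U=0\}$. The bound derived in [1] is $\operatorname{tr}F^\dagger$, and the conjectured one is $\operatorname{tr}\tilde F^{-1}$. Both neglect curvature and are proportional to $1/n$.

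**Proposition 12.** *Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\Sigma$. Then*

$$\operatorname{tr}\tilde F^{-1}-\operatorname{tr}F^\dagger=\frac{2\alpha}{n\alpha^{++}}\sum_{i\ne j}\frac{(1+\lambda_i)(1+\lambda_j)}{\lambda_i\lambda_j}\,m(s_i-s_j).$$

*Suppose that, in a chart, $\sqrt n(\hat\theta_n-\theta)$ converges in law to a centered Gaussian whose covariance is the inverse Fisher information of one sample. Then $nD$ and $n\delta^2$ have the same limit law, with mean $n\operatorname{tr}F^\dagger$. The limit law of $nd$ has mean $n\operatorname{tr}\tilde F^{-1}$.*

*Proof.* The kernel of $F$ is the vertical space. Hence $\operatorname{tr}F^\dagger$ is the trace of the form (5) relative to the Fisher metric. Likewise, $\operatorname{tr}\tilde F^{-1}$ is the relative trace of the same form with $r$ in place of $m$. The limit statements follow from propositions 2 and 11 and the continuous mapping theorem.

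The two forms differ only on the off-diagonal entries of $\xi_\Sigma$ in the basis $(u_i)$. For both of them and for the Fisher metric, these coordinates are orthogonal to each other and to the remaining ones. The weight of $|(\xi_\Sigma)_{ij}|^2$ is:

- $\alpha/(\lambda_i\lambda_j)$ for the form with $r$;
- $(1-2m(s_i-s_j))\,\alpha/(\lambda_i\lambda_j)$ for (5);
- $n\alpha^{++}/((1+\lambda_i)(1+\lambda_j))$ for the Fisher metric.

Each unordered pair carries two real coordinates, which gives the formula. ∎

The gap observed in [1] is thus positive unless all the spikes are equal.

### B. Role of the three terms

Take $U=\hat U$ and $\det\Sigma=\det\hat\Sigma$. Let $N\ge1$ be an integer, and let $\Gamma$ be the diagonal matrix with entries $j/N$, $|j|\le N^2$. Definition 1 and proposition 11 give the following values, in which $\frac13\le m(N)\le\frac12$.

| $S$ | $T$ | $D_{\rm rot}$ | $D_{\rm flux}$ | $D_{\rm eig}$ | $\delta^2$ | $d$ |
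|---|---|---|---|---|---|---|
| $\operatorname{diag}(-N,N)$ | $\operatorname{diag}(N,-N)$ | $2m(2N)$ | $0$ | $0$ | $\asymp1$ | $8N^2$ |
| $\operatorname{diag}(\Gamma,0,0)$ | $\operatorname{diag}(\Gamma,N,-N)$ | $2m(N)$ | $2Nm(N)$ | $0$ | $\asymp N$ | $2N^2$ |
| $\operatorname{diag}(0,0)$ | $\operatorname{diag}(N,-N)$ | $2m(N)$ | $2Nm(N)$ | $2(N-1)^2$ | $\asymp N^2$ | $2N^2$ |

Each term dominates in one row, so none can be removed. In the second row, the sorted spectra satisfy $\sum_i(s_i-t_i)^2=2$ and $D_{\rm rot}\le1$, yet the distance is unbounded. Comparing the last two rows also shows that a block $\Gamma$ common to both endpoints lowers the squared distance from order $N^2$ to order $N$, while leaving the divergence unchanged.

## VII. Conclusions and perspectives

On matrices with condition number at most $\kappa$ and rank at least two, the worst-case ratio between the divergence of [1] and the squared Riemannian distance is exactly $1+2\alpha(\kappa-1)^2/\kappa$. This is about $37$ for $\alpha=1$ and the value $\kappa=20$ used in the experiments of [1]. The closed form $D$ removes the dependence on the conditioning and is asymptotically exact at short range.

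The constant $C$ that our proof provides is large, mainly because of proposition 8, and we have not tried to optimize it. Its best value remains open, as does the optimal constant in corollary 1.
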